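\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\mathrm{id}}

\title{Infinite Depth and Feature Learning in\\ Orthogonal Neural Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first finite-width corrections of critical tanh networks with orthogonal weights saturate with depth, and experiments suggest that their training does too. In this article, we identify the limit without expanding in $1/\mathrm{width}$. As the depth grows, the network converges throughout gradient descent to a frozen random feature map followed by an explicit differential equation with a cubic nonlinearity. The error bound is uniform in the width and holds from the lazy to the feature-learning regime. No skip connections or reshaped activations are used. The limit gives the saturation values in closed form at every width, and it shows that feature learning hinges on the biases. Without biases, training for a bounded time does not change which labelings the last layer can separate. With biases, one gradient step generically makes the tangent kernel nonsingular on arbitrarily many samples, at any width $n\ge2$. Fine-tuning then fits all labels at a rate independent of depth.
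\end{abstract}

\section{Introduction}

Whether a deep network can be trained depends strongly on how its weights are initialized. Orthogonal matrices are a particularly successful choice. Combined with a critically tuned tanh, they make networks with thousands of layers trainable without skip connections~\cite{saxe,pennington,xiao}.

The effective theory of~\cite{roberts} describes a network of width $n$ and depth $L$ by a series in $1/n$. For Gaussian weights, the true expansion parameter is $L/n$. For orthogonal weights, Day, Kahn and Roberts~\cite{day} found that the normalized first-order corrections stop growing with depth, and observed that the training curves do not depend on depth once it is large. They proposed that orthogonal networks suppress the noise of finite width while keeping its feature learning. Guillen and Gerken~\cite{gg} derived the first-order recursions and obtained the saturation from their large-depth expansion. This leaves open what an infinitely deep orthogonal network is, how it trains, and which features it can learn.

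In this article, we solve the large-depth limit directly. The first layers form a random map $\Phi$ onto the unit sphere, which training does not change. The remaining layers, indexed by $s=\ell/L$, converge to the equation
\begin{equation}\label{ode}
\frac{du}{ds}=\frac{1-|u|^2}{2s}\,u+A(s)u+\beta(s),\qquad u(0)=\Phi(x).
\end{equation}
The functions $A$ and $\beta$ record the changes of the weights and biases, and gradient descent on the network becomes gradient descent on them. The vector field contains neither the width nor the activation function.

\paragraph{Limitations} We treat multilayer perceptrons (MLPs) with square layers and odd sigmoidal activations, and we normalize the output by its typical size. The limit theorems concern training times that stay bounded as $L\to\infty$. The constants in Theorem~\ref{thm:ball} and Section~\ref{sec:app} depend on the width and the data. Our convergence result for arbitrarily many samples uses a recentered and rescaled output. We do not prove global convergence without this step.

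\medskip
Our main contributions are:
\begin{itemize}
\item We prove that gradient descent on the network converges to gradient descent on~\eqref{ode}, with an error bound that does not depend on the width (Theorem~\ref{thm:train}).
\item At fixed width, we prove that the outputs and gradients converge uniformly on balls in parameter space (Theorem~\ref{thm:ball}). This gives exact saturation values (Corollary~\ref{cor:sat}).
\item We show that bias-free networks remain linear classifiers on frozen features (Theorem~\ref{thm:nobias}), whereas networks with biases can fit any number of samples at any width (Theorem~\ref{thm:bias}).
\end{itemize}

\section{Related work}

For linear networks, orthogonal initialization gives convergence at a width independent of depth~\cite{hu}. For nonlinear networks, dynamical isometry~\cite{pennington,xiao} and the neural tangent kernel (NTK)~\cite{huang} have been analyzed at infinite width. Finite-width perturbation theory was developed for Gaussian weights in~\cite{roberts,hanin,gmg}, and for orthogonal weights in~\cite{day,gg}. The last two articles are the closest to ours.

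Non-perturbative large-depth results for nonlinear MLPs mostly concern initialization. They include the joint depth and width limit for activations reshaped towards the identity~\cite{li}, and limit theorems for leaky ReLU networks of fixed width~\cite{kogler}. Limits during training are known for residual networks, which converge to neural ODEs~\cite{chen,marion,chizat,chaintron}. In particular, Chizat~\cite{chizat} showed that random residual blocks average out over depth at any hidden width. The same idea drives our limit. Here, however, the residual structure is not built in, the nonlinear steps are not summable, and the limit is singular at $s=0$. To our knowledge, no infinite-depth training limit at finite width was known for a plain MLP with a fixed nonlinear activation.

Our proofs use the corrector method of stochastic averaging~\cite{kushner} and Alekseev's variation of constants formula~\cite{alekseev}. The applications use Cover's counting theorem~\cite{cover}, the saturation technique of control theory~\cite{jurdjevic}, and lazy training~\cite{lazy}. Lie brackets were used for interpolation by neural ODEs in~\cite{cuchiero}, and the effect of one gradient step on shallow networks was studied in~\cite{ba}.

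\section{Orthogonal neural networks}

Let $n\ge2$. For inputs $x\in\R^n\setminus\{0\}$ we consider
\[
z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(\ell)}=W^{(\ell)}\sigma(z^{(\ell-1)})+b^{(\ell)}\in\R^n,\quad 2\le \ell\le L .
\]
Initially the biases vanish and the weights are independent Haar orthogonal matrices, which is the critical initialization. We assume that $\sigma$ is smooth and odd, that $\sigma$ and $\sigma''$ are bounded, and that for some $c>0$
\begin{equation}\label{act}
\sigma'(0)=1,\qquad 0<\sigma'(t)\le1-c\min(1,t^2).
\end{equation}
Examples are $\tanh$, $\arctan$ and the rescaled error function. Condition~\eqref{act} forces $\sigma'''(0)<0$. We define the normalized output by
\[
f_L=\sqrt{L/\kappa}\;z^{(L)},\qquad \kappa=\frac{n+2}{|\sigma'''(0)|}.
\]

\subsection{The rotating frame}

Let $O_*,O_1,O_2,\dots$ be independent Haar matrices and $O_0=I$. In the network of depth $L$, we use $O_*$ in place of $O_L$ and write the parameters as
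\[
W^{(\ell)}=O_\ell\Bigl(I+\frac{A_\ell}{L}\Bigr)O_{\ell-1}^\top,\qquad b^{(\ell)}=\frac1L\sqrt{\frac\kappa\ell}\,O_\ell\beta_\ell,\qquad \theta_\ell=(A_\ell,\beta_\ell).
\]
At $\theta=0$ the weights are independent Haar matrices. So this is only a change of coordinates, which also puts all depths on one probability space.

The variables $u_\ell=\sqrt{\ell/\kappa}\,O_\ell^\top z^{(\ell)}$ satisfy $f_L=O_*u_L$ and the exact recursion
\begin{equation}\label{rec}
u_1^-=\frac{x}{\sqrt\kappa},\qquad u_\ell=u_\ell^-+\frac1L(A_\ell u_\ell^-+\beta_\ell),\qquad u_{\ell+1}^-=T_\ell(u_\ell),
\end{equation}
where
\[
T_k(u)=\sqrt{(k+1)/\kappa}\;O_k^\top\sigma\bigl(\sqrt{\kappa/k}\;O_ku\bigr).
\]
We write $\Psi_{k,\ell}=T_{\ell-1}\circ\dots\circ T_k$, with $\Psi_{k,k}=\id$. The untrained trajectory is $w_\ell(x)=\Psi_{1,\ell}(x/\sqrt\kappa)$.

Let $s_k=k/L$ and $I_k=(s_{k-1},s_k]$. We identify $\theta$ with the step function equal to $\theta_k$ on $I_k$. These step functions form a subspace $\cH_L$ of $\cH=L^2([0,1];\R^{n\times n}\times\R^n)$, where matrices carry the Frobenius norm. Gradients $\nabla$ without a subscript are taken in these Hilbert spaces. For $v\in\R^n$, the chain rule gives
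\begin{equation}\label{gradL}
\nabla(v\cdot u_L)\big|_{I_k}=\bigl(p_k(u_k^-)^\top,\,p_k\bigr),\qquad p_k=(\partial u_L/\partial u_k)^\top v .
\end{equation}

\subsection{Training}

Fix inputs $x_1,\dots,x_m$, including any test points, a number $d\le n$ of outputs, and a scale $\alpha\ge1$. The predictions are $g^L=(\alpha f_{L,i}(x_a))_{a\le m,\,i\le d}$. At step $t$, the loss is a $C^2$ function $\cL_t(g^L)$, and we update
\begin{equation}\label{gd}
W^{(\ell)}\leftarrow W^{(\ell)}-\frac{\eta_W}{\alpha^2L}\nabla_{W^{(\ell)}}\cL_t,\qquad b^{(\ell)}\leftarrow b^{(\ell)}-\frac{\kappa\,\eta_b}{\alpha^2L\,\ell}\nabla_{b^{(\ell)}}\cL_t .
\end{equation}
The losses and rates may depend on $t$, which allows minibatches and schedules. In the rotating frame, \eqref{gd} reads
\begin{equation}\label{gdH}
\theta\leftarrow\theta-\alpha^{-2}\eta\nabla\cL_t,\qquad \eta=\operatorname{diag}(\eta_W,\eta_b).
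\end{equation}
The NTK $\Theta^L$ has entries $\langle\nabla f_{L,i}(x),\eta\nabla f_{L,i'}(x')\rangle$.

For $\eta_W=\kappa\lambda_W/n$ and $\eta_b=\lambda_b$, this is exactly the NTK of $z^{(L)}$ with the learning rates $\lambda_W/n$ and $\lambda_b/\ell$ used in~\cite{roberts,gg}. The choice $\alpha=\sqrt\kappa$ gives the standard scaling in the width, with predictions $\sqrt L\,z_i^{(L)}$. At $\alpha=1$, the hidden layers can move by order one at every width.

\section{The infinite-depth limit}

The source of~\eqref{ode} is a Taylor expansion of one layer:
\begin{equation}\label{taylor}
T_k=\id+\frac1k(X+N_k)+O(k^{-2}),
\end{equation}
where
\[
X(u)=\tfrac12(1-|u|^2)u,\qquad N_k(u)=\tfrac12|u|^2u-\tfrac{n+2}{6}\,O_k^\top(O_ku)^{\odot3},
\]
and $\odot$ denotes the coordinatewise product. Since $\E\,O_k^\top(O_ku)^{\odot3}=3|u|^2u/(n+2)$, the fields $N_k$ are independent and centered. Their weights $1/k$ are square summable, so they matter only in the first layers. The drift $X$ acts at all depths.

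\begin{lemma}\label{lem:phi}
Almost surely, $w_\ell$ converges locally uniformly on $\R^n\setminus\{0\}$ to a smooth submersion $\Phi$ with values in $S^{n-1}$. On compact sets, $w_\ell-\Phi=O(\ell^{-\gamma})$ for every $\gamma<1/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

Equation~\eqref{ode} has a unique solution for every $\theta=(A,\beta)\in\cH$, by Lemma~\ref{lem:ode}. We call
\[
f(\theta,x)=O_*u(1)
\]
the \emph{limit model}. Training it by~\eqref{gdH} from $\theta=0$ gives parameters $\theta_t$, predictions $g_t$ and an $md\times md$ NTK matrix $\Theta_t$. The corresponding quantities of the network carry a superscript $L$.

\begin{theorem}[Training at any width]\label{thm:train}
Fix $\sigma$, $m$, $d$, a number of steps $T$, the losses and learning rates, and numbers $B\ge1$, $\varepsilon>0$ and $\gamma<1/6$. There is an $L_0$ with the following property. For all $L\ge L_0$, all $n\ge\max(2,d)$, all $\alpha\in[1,\sqrt n]$ and all inputs with $|x_a|^2/n\in[1/B,B]$,
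\[
\max_{t\le T}\Bigl(\alpha\|\theta_t^L-\theta_t\|+|g_t^L-g_t|+\|\Theta_t^L-\Theta_t\|\Bigr)\le L^{-\gamma}
\]
with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:train}.\end{proof}

No relation between $n$ and $L$ is needed, so the same equation governs $L\ll n$, $L\asymp n$ and $L\gg n$. At fixed width, the convergence is faster and extends from the training trajectory to all parameters of comparable size.

\begin{theorem}[Fixed width]\label{thm:ball}
Fix $n$ and $\gamma\in(0,1/2)$. Almost surely, for every $R$ and every compact $\mathcal X\subset\R^n\setminus\{0\}$, there is a $C$ such that for all large $L$
\[
\sup_{x\in\mathcal X}\ \sup_{\theta\in\cH_L,\ \|\theta\|\le R}\Bigl(|f_L(\theta,x)-f(\theta,x)|+\|\nabla f_L(\theta,x)-\nabla f(\theta,x)\|\Bigr)\le CL^{-\gamma}.
\]
On the same event, $\|\theta_t^L-\theta_t\|=O(L^{-\gamma})$ for every choice of data, losses, rates, $\alpha$ and $t$. This also holds for gradient flow if the loss is bounded below.
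\end{theorem}
\begin{proof}See Appendix~\ref{app:ball}.\end{proof}

Orthogonality is essential here. For Gaussian weights of variance $1/n$, the ratios $|z^{(\ell+1)}|/|\sigma(z^{(\ell)})|$ are i.i.d.\ with negative mean logarithm. At fixed width, $f_L$ then vanishes exponentially already at initialization.

\section{Applications}\label{sec:app}

In this section the width is fixed. We repeatedly use that the preimage of a null set under the submersion $\Phi$ is a null set.

\subsection{Exact saturation values}

\begin{corollary}\label{cor:sat}
Let $\omega=O_*\Phi(x)$ and $\Pi=\omega\omega^\top$, and define $\omega',\Pi'$ from $x'$ in the same way. At initialization, almost surely and in every $L^p$ with $p<\infty$, we have $f_L(x)\to\omega$ and
\[
\Theta^L(x,x')\to(\eta_b+\eta_W\,\omega\cdot\omega')\bigl(I-\tfrac12\Pi-\tfrac12\Pi'+\tfrac13\Pi\Pi'\bigr).
\]
\end{corollary}
\begin{proof}
At $\theta=0$, the solution of~\eqref{ode} is constant, and $\partial u(1)/\partial u(s)=I-(1-s)uu^\top$. Insert this into the gradient formula~\eqref{grad}, integrate over $s$ and apply Theorem~\ref{thm:ball}. By~\eqref{gradL} and Lemmas~\ref{lem:norm} and~\ref{lem:key}, both sequences are dominated by a random variable with all moments finite.
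\end{proof}

Take $\sigma=\tanh$, $\lambda_W=\lambda_b=1$ and a single input. The limiting NTK is $\vartheta(I-\frac23\Pi)$ with $\vartheta=\frac32+\frac1n$, and $\omega$ is uniform on the sphere. Write $z=z^{(L)}$ and $\Theta=\Theta^L$, and let $\E^c$ denote a joint cumulant. The moments $\E\,\omega_1^2\cdots\omega_k^2=1/(n(n+2)\cdots(n+2k-2))$ give the following limits for the tensors of~\cite{gg}:
\[
\begin{array}{lll}
\text{tensor}&\text{definition}&\text{limit as }L\to\infty\\[2pt]\hline\\[-9pt]
L\,\mathsf K&L\,\E z_1^2&(n+2)/(2n)\\
L^2\,\mathsf V_4&L^2n\,\E^c[z_1^2,z_2^2]&-(n+2)/(2n)\\
L^3\,\mathsf V_6&L^3n^2\,\E^c[z_1^2,z_2^2,z_3^2]&2(n+2)^2/(n(n+4))\\
L\,\mathsf F&Ln\,\E[z_1z_2\Theta_{12}]&-\vartheta/3\\
L\,\mathsf D&Ln\,\E^c[z_1^2,\Theta_{22}]&2\vartheta/(3n)\\
\mathsf A&n\,\E^c[\Theta_{11},\Theta_{22}]&-8\vartheta^2/(9n(n+2))\\
\mathsf B&n\,\E\,\Theta_{12}^2&4\vartheta^2/(9(n+2))
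\end{array}
\]
As $n\to\infty$, the first four rows reproduce the coefficients $\frac12,-\frac12,2,-\frac12$ found in~\cite{gg}. The last three quantities decay with depth in the first-order theory. Their true limits are nonzero, but of higher order in $1/n$.

\subsection{Networks without biases}

For $\beta=0$, equation~\eqref{ode} can be integrated. Let $\dot M_s=A(s)M_s$ with $M_0=I$, and let $Q_s=\int_0^sM_r^\top M_r\,dr$. Differentiation shows that the solution with $u(0)=\omega$ is
\begin{equation}\label{closed}
u(s)=\frac{\sqrt s\,M_s\omega}{\sqrt{\omega^\top Q_s\omega}},\qquad\text{so that}\qquad f(\theta,x)=\frac{O_*M_1\Phi(x)}{\sqrt{\Phi(x)^\top Q_1\Phi(x)}} .
\end{equation}
All the weights therefore act through two matrices, and every decision boundary is linear in $\Phi(x)$. We say that vectors $\xi_1,\dots,\xi_m$ \emph{separate} a labeling $y\in\{\pm1\}^m$ if some $v$ satisfies $y_a\,v\cdot\xi_a>0$ for all $a$.

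\begin{theorem}\label{thm:nobias}
Almost surely, the following holds for every $m\ge n$, almost every $(x_1,\dots,x_m)$, every $R$ and all large $L$. If the biases vanish and the weights differ from their initial values by $\sum_\ell\|\Delta W^{(\ell)}\|_F^2\le R^2/L$, then the vectors $z^{(L)}(x_a)$ separate exactly the same labelings as the vectors $\Phi(x_a)$.
\end{theorem}
\begin{proof}
The hypothesis says $\|\theta\|\le R$. For almost all inputs the $\Phi(x_a)$ are in general position, meaning that any $n$ of them are independent. By~\eqref{closed}, the $f(\theta,x_a)$ separate the same labelings as the $\Phi(x_a)$. The matrices $M_1$, $Q_1$ and their inverses are bounded in terms of $R$. So the $f(\theta,x_a)$ are bounded, and their $n\times n$ determinants are bounded away from zero. By Theorem~\ref{thm:ball}, for large $L$ the segment from $(f(\theta,x_a))_a$ to $(f_L(\theta,x_a))_a$ consists of configurations in general position.

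Separating a given labeling is an open condition. Among configurations in general position it is also closed. Indeed, a limit of separating configurations satisfies the weak inequalities for some unit vector $v$. At most $n-1$ of its points are orthogonal to $v$, and these are independent, so a small change of $v$ makes all inequalities strict. Hence the set of separated labelings is constant along the segment.
\end{proof}

The hypothesis covers gradient descent and gradient flow for any bounded time. It also covers any optimizer that makes boundedly many updates of size $O(1/L)$ per layer. By Cover's theorem~\cite{cover}, $m$ vectors in general position in $\R^n$ separate exactly $2\sum_{k<n}\binom{m-1}{k}$ labelings. Those separated by the $\Phi(x_a)$ are learned by a linear readout of the untrained network. None of the others can be learned in a time that stays bounded with depth. In this sense, the $n^2L$ weights have the capacity of one perceptron, about $2n$ random labels.

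\subsection{Networks with biases}

Now take one output and the loss $\frac12\sum_a(g_a-y_a)^2$, with $\alpha=1$. We take the NTK with unit learning rates. Its rank is the same for all positive rates.

\begin{theorem}\label{thm:bias}
Almost surely, the following hold for every $m$ and almost every $(x_1,\dots,x_m)$.
\begin{enumerate}
\item[(a)] For all $y\in\R^m$ and $\varepsilon>0$ there is an $R$ such that, for all large $L$, some $\theta\in\cH_L$ with $\|\theta\|\le R$ gives $|g^L-y|<\varepsilon$.
\item[(b)] The matrix $\Theta_0$ has rank at most $(n+1)^2$. For every $t\ge1$, and almost all labels and positive learning rates of the first $t$ steps, $\Theta_t$ has full rank $m$.
\item[(c)] In the situation of (b), let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Theta_t$. There are $\alpha_0$ and $L_0$ such that the following holds for $L\ge L_0$, every $y'\in\R^m\setminus\{0\}$ and $\alpha\ge\alpha_0|y'|$. Starting from $\theta_t^L$, train the predictions
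\[
\alpha\bigl(f_{L,1}(\theta,x_a)-f_{L,1}(\theta_t^L,x_a)\bigr)
\]
on the labels $y'$ by~\eqref{gd}, with $\eta_W=\eta_b=1/\lambda_+$. Then for every $k$, the residual after $k$ steps has norm at most $(1-\lambda_-/(2\lambda_+))^k|y'|$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

The width here depends on neither the depth nor the number of samples. Thus feature learning does survive at infinite depth, as proposed in~\cite{day}. By Theorem~\ref{thm:nobias}, it can produce nonlinear decision boundaries in $\Phi$ only if the biases are trained.

\appendix

\section{The limiting equation}

For $r\in[0,1]$ and $\Lambda\ge1$, define
\begin{gather*}
\varphi_r(u)=\frac{u}{\sqrt{r+(1-r)|u|^2}},\qquad V_r(u,\theta)=D\varphi_r(u)(Au+\beta),\\
\cD_\Lambda=\bigl\{(r,u)\in[0,1]\times\R^n:\ |u|\le\Lambda,\ \max(r,|u|)\ge1/\Lambda\bigr\}.
\end{gather*}
The map $\varphi_r$ preserves directions and multiplies $|u|^{-2}-1$ by $r$. Hence $\varphi_r\circ\varphi_{r'}=\varphi_{rr'}$, and $\varphi_{r/s}$ is the flow of $\dot u=X(u)/s$ from time $r$ to time $s$.

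On $\cD_\Lambda$ the radicand is at least $\Lambda^{-2}$. Nearby points of $\cD_\Lambda$ are joined by a segment in $\cD_{2\Lambda}$. So every derivative of $\varphi$ in $(r,u)$ is bounded and Lipschitz on $\cD_\Lambda$ in operator norm, with constants independent of $n$. Increasing $r$ preserves membership in $\cD_\Lambda$.

A solution of~\eqref{ode} is understood to be continuous on $[0,1]$ and locally absolutely continuous on $(0,1]$.

\begin{lemma}\label{lem:ode}
For $\theta\in\cH$ and $\omega\in S^{n-1}$, equation~\eqref{ode} has a unique solution with $u(0)=\omega$. Let $J(a,s)=\partial u(s)/\partial u(a)$ for $0<a\le s\le1$. For $\|\theta\|\le R$, both $u$ and $J$ are bounded and Lipschitz in $(\theta,\omega)$, with constants depending only on $R$. The map $(\theta,\omega)\mapsto u(1)$ is real analytic, and
\begin{equation}\label{grad}
\nabla\bigl(v\cdot u(1)\bigr)=(pu^\top,p),\qquad p(s)=J(s,1)^\top v .
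\end{equation}
\end{lemma}
\begin{proof}
The field $X$ points towards the unit sphere. So for any solution, $e=\bigl||u|-1\bigr|$ satisfies $\dot e\le|\theta(s)|(e+2)$, and $e(s)\le2(\exp(R\sqrt s)-1)$. Thus $(s,u(s))\in\cD_\Lambda$ for some $\Lambda=\Lambda(R)$. Also $|\dot u|\le C(s^{-1/2}+|\theta(s)|)$, so $u$ is $\frac12$-H\"older.

The derivative of $r\mapsto\varphi_{r/s}(u(r))$ is $V_{r/s}(u(r),\theta(r))$. Integrating it, and then differentiating in $u(a)$, gives
\begin{align}
u(s)&=\varphi_{a/s}(u(a))+\int_a^sV_{r/s}(u(r),\theta(r))\,dr,\label{volt}\\
J(a,s)&=D\varphi_{a/s}(u(a))+\int_a^sD_uV_{r/s}(u(r),\theta(r))\,J(a,r)\,dr.\label{voltJ}
\end{align}
Equation~\eqref{volt} extends to $a=0$, with first term $\omega$. The kernels are linear in $\theta(r)$, and on $\cD_\Lambda$ they are bounded and Lipschitz with constant $C|\theta(r)|$. Since $\int|\theta|\le R$, Gronwall's inequality gives uniqueness and all the stated bounds.

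If $\theta$ vanishes near $0$, a solution exists: it is constant at first, and the bound on $e$ excludes blow-up. Such $\theta$ are dense, so the Lipschitz bound gives existence in general.

For analyticity, read $|u|^2$ as $\sum u_i^2$ and let $(\theta,\omega)$ be complex and close to a real point $(\theta^0,\omega^0)$. On a short interval $[0,s_0]$, the integral $\int_0^{s_0}|\theta|$ is small. There, \eqref{volt} with $a=0$ is a contraction on the continuous functions with values near $\omega^0$, and its iterates are holomorphic in $(\theta,\omega)$. On $[s_0,1]$, the equation is regular and polynomial in $(u,\theta)$, so the usual analytic dependence applies. Finally, \eqref{grad} is the standard variation formula for directions vanishing near $0$, and it extends by density.
\end{proof}

\section{The untrained network}\label{app:init}

\begin{lemma}\label{lem:norm}
There are $c_\pm>0$, with $c_+$ independent of $n$, such that for all $k$ and $u$
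\[
\min(|u|,c_-)\le|T_k(u)|\le\max(|u|,c_+).
\]
\end{lemma}
\begin{proof}
The function $\sigma(t)^{-2}-t^{-2}$ is continuous and positive for $t>0$, with positive finite limits at $0$ and $\infty$. So there are $c_1,c_2>0$ with
\begin{equation}\label{sandwich}
\frac{t^2}{1+c_2t^2}\le\sigma(t)^2\le\frac{t^2}{1+c_1t^2}.
\end{equation}
Summing over coordinates, with Jensen's inequality for the upper bound, gives $c_1/n\le|\sigma(z)|^{-2}-|z|^{-2}\le c_2$. Hence $(k+1)|T_k(u)|^{-2}-k|u|^{-2}$ lies in $[\kappa c_1/n,\kappa c_2]$. So $|T_k(u)|^{-2}$ is a convex combination of $|u|^{-2}$ and a point of this interval.
\end{proof}

In the rest of this appendix and in the next, $n$ and $\gamma\in(0,1/2)$ are fixed.

\begin{lemma}\label{lem:key}
For all $\Lambda$ and $q\ge0$ there is a random $C$, with all moments finite, such that
\[
|D^q(\Psi_{k,\ell}-\varphi_{k/\ell})(u)|\le Ck^{-\gamma}\qquad\text{whenever }1\le k\le\ell\text{ and }(k/\ell,u)\in\cD_\Lambda .
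\]
\end{lemma}
\begin{proof}
We may assume $\Lambda\ge\max(c_+,1/c_-)$. Lemma~\ref{lem:norm} then gives $(j/\ell,\Psi_{k,j}(u))\in\cD_\Lambda$ for $k\le j\le\ell$. In this proof, $O(\cdot)$ has deterministic constants and includes derivatives up to order $q$. Expansion~\eqref{taylor} holds in this sense on bounded sets.

The $N_j$ are independent, bounded and centered elements of a finite-dimensional space of polynomials. So the tails $G_k=\sum_{j\ge k}N_j/j$ converge almost surely, and Hoeffding's inequality gives
\[
\mathbb P(\|G_k\|>tk^{-\gamma})\le C\exp(-ct^2k^{1-2\gamma}).
\]
Thus $\Gamma=1+\sup_kk^\gamma\|G_k\|$ has all moments finite. Put $\nu_j=\Gamma j^{-\gamma}\ge1/j$. Let $k_0$ be the first index with $\nu_{k_0}\le\epsilon$, where $\epsilon$ is a small constant depending on $n,\sigma,\gamma,\Lambda,q$.

Let $H_j=\id+G_j$. Since $G_j=G_{j+1}+N_j/j$, for $j\ge k_0$ both $H_{j+1}\circ T_j$ and $\varphi_{j/(j+1)}\circ H_j$ equal $H_j+X/j+O(\nu_j/j)$. Both are also within $O(\epsilon)$ of the identity. Therefore
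\[
E_j:=\varphi_{(j+1)/\ell}\circ H_{j+1}\circ T_j-\varphi_{j/\ell}\circ H_j=O(\nu_j/j)
\]
at all $w$ with $(j/\ell,w)\in\cD_\Lambda$. For $k\ge k_0$, telescoping gives
\[
\Psi_{k,\ell}-\varphi_{k/\ell}=(\varphi_{k/\ell}\circ H_k-\varphi_{k/\ell})-G_\ell\circ\Psi_{k,\ell}+\sum_{j=k}^{\ell-1}E_j\circ\Psi_{k,j}.
\]
As $\sum_{j\ge k}\nu_j/j=O(\nu_k)$, the value of the right side at $u$ is $O(\nu_k)$.

For derivatives, let $\mu_i=\max_{k\le j\le\ell}|D^i\Psi_{k,j}(u)|$, and suppose $\mu_1,\dots,\mu_{i-1}$ are bounded by constants. Apply the chain rule to the last identity, with each $j\le\ell$ in place of $\ell$. This gives
\[
|D^i(\Psi_{k,j}-\varphi_{k/j})(u)|\le C\nu_k(1+\mu_i).
\]
For small $\epsilon$ it follows that $\mu_i$ is bounded, so the left side is $O(\nu_k)$. Induction on $i$ proves the lemma for $k\ge k_0$.

Finally, $T_j=\id+O(1/j)$. By the chain rule and induction on the order, the derivatives of $\Psi_{k,j}$ for $k\le j\le k_0$ are at most $Ck_0^C$. Composing with $\Psi_{k_0,\ell}$ if $\ell>k_0$ proves the case $k<k_0$, with a constant polynomial in $\Gamma$.
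\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $x$ in a compact set, all $w_\ell$ lie in one compact annulus, by Lemma~\ref{lem:norm}. Lemma~\ref{lem:key} gives
\begin{equation}\label{cauchy}
w_\ell=\varphi_{k/\ell}(w_k)+O(k^{-\gamma}),\qquad k\le\ell .
\end{equation}
Let $e_\ell=\ell(|w_\ell|^{-2}-1)$. Taking $k=\lceil\ell/2\rceil$ gives $e_\ell=e_k+O(\ell^{1-\gamma})$, and iterating gives $|w_\ell|=1+O(\ell^{-\gamma})$. Now~\eqref{cauchy} reads $w_\ell=w_k+O(k^{-\gamma})$. So $w_\ell$ converges at the stated rate to a map $\Phi$ into the sphere.

All derivatives of $w_\ell$ are locally bounded by Lemma~\ref{lem:key}, so they converge too. Letting $\ell\to\infty$ in the chain rule gives
\[
D\Phi=\bigl(D\varphi_0(w_k)+O(k^{-\gamma})\bigr)Dw_k .
\]
The matrix $Dw_k$ is invertible because $\sigma'>0$, and $D\varphi_0(w_k)$ has $n-1$ singular values equal to $1/|w_k|$. Taking $k$ large shows that $D\Phi$ has rank $n-1$.
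\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

Let $a_k=|\theta_k|/L$. Since $\sum a_k^2\le R^2/L$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ak}
a_k\le RL^{-1/2},\qquad\sum_{k\le\ell}a_k\le R\sqrt{s_\ell},\qquad\sum_{k\le\ell}a_kk^{-\gamma}\le C\ell^{-\gamma}.
\end{equation}
We have $|u_k-u_k^-|\le a_k(1+|u_k^-|)$. By Lemma~\ref{lem:norm}, every point $w$ of the segment $[u_k^-,u_k]$ therefore satisfies
\begin{equation}\label{apriori}
\min(|u_1^-|,c_-)-C\sqrt{s_k}\le|w|\le e^R\bigl(1+\max(|u_1^-|,c_+)\bigr).
\end{equation}
So for some fixed $\Lambda$ we have $(k/\ell,w)\in\cD_\Lambda$ whenever $k\le\ell\le L$.

\paragraph{A discrete version of~\eqref{volt}.}
For large $L$ we can write $u_k^-=\pi_k(u_k)$, where $\pi_k(w)=(I+A_k/L)^{-1}(w-\beta_k/L)$. Put $B_{k,\ell}=\Psi_{k,\ell}-\Psi_{k,\ell}\circ\pi_k$. Since $\Psi_{k,\ell}(u_k^-)=\Psi_{k-1,\ell}(u_{k-1})$, telescoping gives
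\begin{equation}\label{tele}
u_\ell=w_\ell+\sum_{k=1}^\ell B_{k,\ell}(u_k)=\Psi_{j,\ell}(u_j)+\sum_{k=j+1}^\ell B_{k,\ell}(u_k).
\end{equation}
By Taylor's formula, \eqref{ak} and Lemma~\ref{lem:key} with $q\le3$,
\[
B_{k,\ell}=L^{-1}V_{k/\ell}(\cdot,\theta_k)+O(a_kk^{-\gamma})
\]
at the point $u_k$, together with its first derivative.

\paragraph{Outputs.}
Let $e_\ell=|u_\ell-u(s_\ell)|$. Compare the first expression in~\eqref{tele} with~\eqref{volt} at $a=0$ and $s=s_\ell$. For $r\in I_k$ we have $|r/s-k/\ell|\le1/\ell$ and $|u(r)-u(s_k)|\le CL^{-1/2}$. Lemma~\ref{lem:phi} and~\eqref{ak} thus give
\[
e_\ell\le C\ell^{-\gamma}+C\sum_{k\le\ell}a_ke_k .
\]
For large $L$, the term $k=\ell$ can be absorbed on the left. Gronwall's inequality and~\eqref{ak} give $e_\ell\le C\ell^{-\gamma}$.

\paragraph{Gradients.}
Let $J_{j,\ell}=\partial u_\ell/\partial u_j$. Differentiating the second expression in~\eqref{tele} gives
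\[
J_{j,\ell}=D\Psi_{j,\ell}(u_j)+\sum_{k=j+1}^\ell DB_{k,\ell}(u_k)J_{j,k}.
\]
So $J_{j,\ell}$ is bounded, by Gronwall's inequality. Compare this with~\eqref{voltJ} for $a\in I_j$. The integral over $[a,s_j]$ is $O(a_j)$. Since $|\partial_rJ(a,r)|\le C(1/r+|\theta(r)|)$, the oscillation of $J(a,\cdot)$ on $I_k$ is $O(1/j+a_k)$ for $k>j$. Hence $e_\ell'=|J_{j,\ell}-J(a,s_\ell)|$ satisfies
\[
e_\ell'\le Cj^{-\gamma}+C\sum_{k=j+1}^\ell a_ke_k',
\]
and so $e_L'\le Cj^{-\gamma}$. By~\eqref{gradL} and~\eqref{grad}, the two gradients differ by $O(j^{-\gamma})$ on $I_j$. Their distance in $\cH$ is $O(L^{-\gamma})$, because $2\gamma<1$.

\paragraph{Training.}
On each ball, the loss gradient of the limit model is bounded and Lipschitz, by Lemma~\ref{lem:ode}. We have just shown that it is within $O(L^{-\gamma})$ of the loss gradient of the network. The claim for gradient descent follows by induction on $t$. Along gradient flow,
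\[
\|\theta_t\|^2\le t\int_0^t\|\dot\theta\|^2\le Ct\,(\cL|_{\theta=0}-\inf\cL).
\]
So both flows stay in a fixed ball, and Gronwall's inequality applies. \qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Constants in this appendix do not depend on $n$ or $\alpha$. We write $Y\prec Z$ if, for all $\epsilon,D>0$, we have $|Y|\le L^\epsilon Z$ outside an event of probability at most $L^{-D}$ once $L$ is large. This is required uniformly in $n$, $\alpha$, the inputs and the layer index.

\subsection{Estimates independent of the width}

A coordinate of a uniform unit vector, multiplied by $\sqrt n$, is subgaussian uniformly in $n$. By the Minkowski and H\"older inequalities, for fixed vectors $\xi_i$,
\begin{equation}\label{prod}
n^{(q-1)/2}\bigl\||O_k\xi_1\odot\dots\odot O_k\xi_q|\bigr\|_{L^p}\le C_{p,q}|\xi_1|\cdots|\xi_q| .
\end{equation}
The cubic Taylor remainder of $\sigma$ is $O(|t|^5)$ on all of $\R$, and its derivative is $O(t^4)$. So~\eqref{prod} with $q=3,5$ has the following consequence. For bounded $w,\xi$ independent of $O_k$, in every $L^p$,
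\begin{equation}\label{free}
T_k(w)=w+\frac{(X+N_k)(w)}k+O(k^{-2}),\qquad DT_k(w)\xi=\xi+\frac{D(X+N_k)(w)\xi}k+O(k^{-2}).
\end{equation}
Moreover, $N_k(w)$ and $DN_k(w)\xi$ are bounded and Lipschitz as maps from bounded $(w,\xi)$ to $L^p$. The constants grow polynomially in $|w|$ and $|\xi|$. Matrices $DT_k$, $DX$ and $DN_k$ are symmetric.

\begin{lemma}\label{lem:unif}
If $|x|^2/n\in[1/B,B]$, then $|w_\ell|-1$ and $|w_\ell-\Phi|$ are $O(\ell^{-1/2})$ in every $L^p$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:norm} gives $|w_k|\le C$. Let $z=\sqrt{\kappa/k}\,O_kw_k$, so that $|z|^2\le Cn/k$. The directions $\hat z_k=z/|z|$ are independent and uniform. By~\eqref{sandwich} and Jensen's inequality with weights $\hat z_{k,i}^2$,
\[
1\le|z|^2/|\sigma(z)|^2\le1+c_2|z|^2\textstyle\sum_i\hat z_{k,i}^4=1+O(1/k)
\]
in $L^p$. Also $t^2-\sigma(t)^2=\frac13|\sigma'''(0)|t^4+O(t^6)$. Hence, in $L^p$,
\[
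\frac{k+1}{|w_{k+1}|^2}-\frac k{|w_k|^2}=\kappa\,\frac{|z|^2-|\sigma(z)|^2}{|z|^2|\sigma(z)|^2}=\frac{n+2}3\sum_i\hat z_{k,i}^4+O(1/k).
\]
The main terms are i.i.d., with mean one and bounded moments. Summing gives $|w_\ell|^{-2}=1+O(\ell^{-1/2})$, which proves the first claim.

It follows that $X(w_k)=O(k^{-1/2})$, so $w_{k+1}-w_k=N_k(w_k)/k+O(k^{-3/2})$ by~\eqref{free}. The $N_k(w_k)$ are martingale differences. Burkholder's inequality, whose constants in a Hilbert space do not depend on the dimension, proves the second claim.
\end{proof}

The trained activations depend on $O_k$, so~\eqref{free} does not apply to them. We use the following deterministic inequality instead. For all real $a,b$,
\begin{equation}\label{diss}
(\sigma'(a)-\sigma'(b))^2\le C\bigl[(a-b)^2-(\sigma(a)-\sigma(b))^2\bigr].
\end{equation}
To prove it, let $\mu=\max(|a|,|b|)$. The left side is at most $C(a-b)^2\min(1,\mu^2)$, since $|\sigma''(t)|\le C\min(1,|t|)$. The bracket is at least $(a-b)^2$ times the average of $1-\sigma'$ between $a$ and $b$. At least a quarter of that interval satisfies $|t|\ge\mu/2$. By~\eqref{act}, the average is therefore at least a constant times $\min(1,\mu^2)$.

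\subsection{Approximation of the gradient}

Set $j=\lceil L^{2/3}\rceil$ and $\delta=L^{-1/6}$, so that $s_j\asymp j^{-1/2}\asymp\delta^2$. Let $\mathcal F$ be generated by $O_*,O_1,\dots,O_{j-1}$. For an input $x$, put $\omega=w_j/|w_j|$. This vector is $\mathcal F$-measurable.

\begin{lemma}\label{lem:grad}
Let $v\in S^{n-1}$ and $\bar\theta\in\cH$ be $\mathcal F$-measurable, with $\sup_s|\bar\theta(s)|\le R$. Let $\bar u$ and $\bar p$ be as in Lemma~\ref{lem:ode}, for the data $\bar\theta,\omega,v$. Then, simultaneously for all $\theta\in\cH_L$ with $\|\theta-\bar\theta\|\le1$,
\[
\bigl\|\nabla(v\cdot u_L)(\theta)-(\bar p\bar u^\top,\bar p)\bigr\|\prec\rho:=\delta+\|\theta-\bar\theta\| .
\]
The probability bounds are uniform in the choice of $v$ and $\bar\theta$.
\end{lemma}
\begin{proof}
Write $\bar u_k=\bar u(s_k)$ and $\bar p_k=\bar p(s_k)$, and let $\bar\theta_k$ be the average of $\bar\theta$ on $I_k$. Put $\Delta_k=|\theta_k-\bar\theta_k|/L$. By Cauchy--Schwarz,
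\begin{equation}\label{Delta}
\sum_k\Delta_ks_k^{-1/2}\le\rho\sqrt{1+\log L}.
\end{equation}
The upper bound in~\eqref{apriori} does not depend on $n$, so $|u_k|,|u_k^-|\le C$. None of the exceptional events below will depend on $\theta$.

\emph{Step 1: approximate trajectories.} For $j\le k\le L$, define
\[
\tilde u_k=\bar u_k+\sum_{i=j}^{k-1}\frac{N_i(\bar u_i)}i,\qquad\tilde p_k=\bar p_k+\sum_{i=k}^{L-1}\frac{DN_i(\bar u_i)\bar p_{i+1}}i .
\]
Given $\mathcal F$, each sum has independent centered terms. So both sums are $\prec j^{-1/2}\asymp\delta^2$. For $k<L$, put $\hat p_k=(I+\bar A_{k+1}/L)^\top\tilde p_{k+1}$. The vectors $\tilde u_k$, $\tilde p_{k+1}$ and $\hat p_k$ do not involve $O_k$.

The equations $\dot{\bar u}=X(\bar u)/s+\bar A\bar u+\bar\beta$ and $-\dot{\bar p}=(DX(\bar u)/s+\bar A^\top)\bar p$ give
\begin{align*}
\bar u_{k+1}&=\bar u_k+X(\bar u_k)/k+(\bar A_{k+1}\bar u_k+\bar\beta_{k+1})/L+O(k^{-2}),\\
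\bar p_k&=\bar p_{k+1}+\bigl(DX(\bar u_k)/k+\bar A_{k+1}^\top/L\bigr)\bar p_{k+1}+O(k^{-2}).
\end{align*}
Combining these with~\eqref{free} and the Lipschitz bounds after it, we obtain
\[
\tilde u_{k+1}=(I+\bar A_{k+1}/L)T_k(\tilde u_k)+\bar\beta_{k+1}/L+\epsilon_k,\qquad \tilde p_k=DT_k(\tilde u_k)\hat p_k+\epsilon_k',
\]
with $\epsilon_k,\epsilon_k'\prec\delta^2/k$.

\emph{Step 2: the forward pass.} Since $\sigma'\le1$, the map $T_k$ is $\sqrt{s_{k+1}/s_k}$-Lipschitz. Therefore
\[
d_k':=\frac{|T_k(u_k)-T_k(\tilde u_k)|}{\sqrt{s_{k+1}}}\le d_k:=\frac{|u_k-\tilde u_k|}{\sqrt{s_k}} .
\]
In the first $j$ layers, the same Lipschitz bound and~\eqref{Delta} give
\[
\frac{|u_j-w_j|}{\sqrt{s_j}}\le C\sum_{k\le j}\frac{R/L+\Delta_k}{\sqrt{s_k}}\prec\rho .
\]
Also $|w_j-\omega|\prec\delta^2$ by Lemma~\ref{lem:unif}, and $|\omega-\bar u_j|\le Cs_j$ by~\eqref{volt}. Hence $d_j\prec\rho$. For $j\le k<L$, subtracting the two recursions gives
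\[
d_{k+1}\le(1+R/L)d_k'+e_k,\qquad e_k=\frac{|\epsilon_k|+C\Delta_{k+1}}{\sqrt{s_{k+1}}},\qquad\sum_ke_k\prec\frac{\delta^2}{\sqrt{s_j}}+\rho\prec\rho .
\]
Thus $\max_kd_k\prec\rho$. Summing the same inequality shows
\[
\sum_k(d_k-d_k')\le d_j+R\max_kd_k+\sum_ke_k\prec\rho .
\]
All terms on the left are nonnegative, so
\begin{equation}\label{energy}
\sum_{k=j}^{L-1}(d_k^2-d_k'^2)\prec\rho^2 .
\end{equation}

\emph{Step 3: the Jacobians.} Let $z=\sqrt{\kappa/k}\,O_ku_k$ and $\tilde z=\sqrt{\kappa/k}\,O_k\tilde u_k$. Then
\[
\chi_k:=\bigl|(DT_k(u_k)-DT_k(\tilde u_k))\hat p_k\bigr|\le\sqrt2\,\bigl|(\sigma'(z)-\sigma'(\tilde z))\odot O_k\hat p_k\bigr| .
\]
By~\eqref{diss}, we have $|\sigma'(z)-\sigma'(\tilde z)|^2\le C(\kappa/L)(d_k^2-d_k'^2)$.

Split $O_k\hat p_k$ into its coordinates of size at most $|\hat p_k|\log L/\sqrt n$ and the rest. By the subgaussian bound, the expected squared norm of the rest, given $\hat p_k$, is at most $C|\hat p_k|^2\exp(-c\log^2L)$. So the rest is $\prec L^{-2}$. Using $\kappa\le Cn$, we get
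\[
\chi_k\prec\sqrt{(d_k^2-d_k'^2)/L}+L^{-2}.
\]
By Cauchy--Schwarz and~\eqref{energy}, $\sum_k\chi_k\prec\rho$.

\emph{Step 4: the backward pass.} We have $p_k=DT_k(u_k)(I+A_{k+1}/L)^\top p_{k+1}$ and $p_L=\tilde p_L=v$. So $\zeta_k=\sqrt{s_k}\,|p_k-\tilde p_k|$ satisfies
\[
\zeta_k\le(1+|\theta_{k+1}|/L)\zeta_{k+1}+\Delta_{k+1}|\tilde p_{k+1}|+\chi_k+|\epsilon_k'| .
\]
This gives $\zeta_k\prec\rho$ for $k\ge j$. For $k\le j$, the recursion for $p_k$ gives $\sqrt{s_k}\,|p_k|\le C\sqrt{s_j}\,|p_j|\prec\rho$, while $\sqrt{s_k}\sup|\bar p|\le C\delta$.

By~\eqref{gradL}, the two gradients therefore differ by $\prec\rho/\sqrt{s_k}$ on every $I_k$. For $k\le j$, each of them is that small. For $k>j$, use the bounds on $d_k$ and $\zeta_k$, Step~1, the bound $|u_k-u_k^-|\le CL^{-1/2}$, and the fact that $\bar u$ and $\bar p$ vary by $O(1/j)$ on $I_k$. Since $\sum_k1/(Ls_k)\le1+\log L$, the lemma follows.
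\end{proof}

\subsection{Induction over the training steps}

Consider the limit model with each $\Phi(x_a)$ replaced by $\omega_a=w_j(x_a)/|w_j(x_a)|$, and mark its quantities with a bar. They are $\mathcal F$-measurable. Index the predictions by $c=(a,i)$, and let $\cG_c$ be the gradient of the $i$-th output at $x_a$, before multiplication by $\alpha$. The network and both limit models satisfy
\begin{align}
g_c(\theta)&=g_c(0)+\int_0^1\langle\cG_c(\tau\theta),\alpha\theta\rangle\,d\tau,\label{mv}\\
\alpha\theta_{t+1}&=\alpha\theta_t-\eta\sum_c\partial_c\cL_t(g(\theta_t))\,\cG_c(\theta_t).\label{upd}
\end{align}
The rows of $O_*$ are uniform unit vectors, independent of all $w_\ell$ and of $\Phi$. Since $\alpha\le\sqrt n$, Lemma~\ref{lem:unif} shows that the three initial predictions differ by $\prec\delta^2$.

Also $\E\,\bar g_c(0)^2=\alpha^2/n\le1$. So for a suitable constant $K$, the $\mathcal F$-measurable event $|\bar g(0)|\le K$ has probability at least $1-\varepsilon/2$. We work on this event. By Lemma~\ref{lem:ode}, \eqref{mv} and~\eqref{upd}, both $\alpha\sup_s|\bar\theta_t(s)|$ and $|\bar g_t|$ are bounded by constants for $t\le T$.

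Suppose $\alpha\|\theta_t^L-\bar\theta_t\|\prec\delta$, which holds at $t=0$. Apply Lemma~\ref{lem:grad} to $\tau\bar\theta_t$ for $\tau=0,1/L,\dots,1$, with $v$ each of the first $d$ rows of $O_*$. Since $\bar\cG_c$ is Lipschitz, this gives
\[
\sup_{\tau\in[0,1]}\|\cG_c^L(\tau\theta_t^L)-\bar\cG_c(\tau\bar\theta_t)\|\prec\delta .
\]
So the NTKs differ by $\prec\delta$. By~\eqref{mv}, so do the predictions, and~\eqref{upd} then gives $\alpha\|\theta_{t+1}^L-\bar\theta_{t+1}\|\prec\delta$.

The same induction compares the two limit models. In place of Lemma~\ref{lem:grad}, it uses the Lipschitz bounds of Lemma~\ref{lem:ode} and $|\omega_a-\Phi(x_a)|\prec\delta^2$. The triangle inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $v=O_*^\top e_1$ and $\omega_a=\Phi(x_a)$. For almost all inputs, the $\omega_a$ are distinct.

\subsection{Interpolation}

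The variable $h=u/\sqrt s$ solves
\[
\dot h=-\tfrac12|h|^2h+Ah+\tilde\beta,\qquad\tilde\beta=\beta/\sqrt s .
\]
Take $\theta=0$ on $[0,\frac12]$, so that $h_a(\frac12)=\sqrt2\,\omega_a$. The choice $A=I$, $\tilde\beta=0$ keeps these points fixed for as long as we wish. It therefore suffices to steer them in a short time.

Call an $m$-tuple \emph{reachable} from another if piecewise constant controls of arbitrarily short duration bring the second arbitrarily close to the first. By continuous dependence on initial data, this relation is transitive. The set of tuples reachable from a given one is closed. Let $\mathcal C$ be the set of polynomial vector fields whose forward flow, as long as it exists, takes every tuple to a reachable one.

By continuous dependence, $\mathcal C$ is closed under limits of bounded degree. By the Lie--Trotter formula, it is a convex cone. By the commutator formula, it contains $\pm[Y,Y']$ whenever it contains $\pm Y$ and $\pm Y'$. Large controls show that it contains all affine fields.

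Let $S$ be positive definite and $c\in\R^n$. Conjugate the uncontrolled flow for time $2t/\lambda^2$ by the affine map $h\mapsto\lambda S^{1/2}(h-c)$. The result is the time-$t$ flow of
\[
-\bigl((h-c)^\top S(h-c)\bigr)(h-c).
\]
Letting $\lambda\to\infty$ shows that this field lies in $\mathcal C$. Replace $(S,c)$ by $(S/\tau,\pm\tau c)$, subtract the affine part and let $\tau\to\infty$. This gives
\[
\pm\bigl(Y+(\operatorname{div}Y)h\bigr)\in\mathcal C,\qquad Y=(h^\top Sh)\,c .
\]
These $Y$ span the homogeneous quadratic fields. The linear map $Y\mapsto Y+(\operatorname{div}Y)h$ multiplies the divergence by $n+2$, so it is injective, hence onto. Thus $\mathcal C$ contains all quadratic fields.

Choose linear coordinates in which the points have distinct first coordinates and the second basis vector is not orthogonal to $v$. Since $[h_1^2\partial_1,h_1^k\partial_2]=kh_1^{k+1}\partial_2$, the set $\mathcal C$ contains $P(h_1)\partial_2$ for every polynomial $P$. By Lagrange interpolation, the time-one flow of such a field can give the numbers $v\cdot h_a$ any prescribed values. So some $\theta\in\cH$ satisfies $|g-y|<\varepsilon/2$. Its projections to $\cH_L$ converge to it, and Theorem~\ref{thm:ball} proves (a).

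\subsection{The rank of the NTK}

At $\theta=0$ we have $u=\omega$ and $p(s)=v-(1-s)(v\cdot\omega)\omega$. As functions of $\omega$, all components of the gradient~\eqref{grad} lie in the span of
\[
1,\qquad\omega_i,\qquad(v\cdot\omega)\omega_i,\qquad(v\cdot\omega)\omega_i\omega_{i'},
\]
where $i,i'$ label coordinates. This proves the bound $(n+1)^2$.

For $t\ge1$, the contribution of the biases to $\Theta_t$ is the Gram matrix of the functions $p(\cdot\,;\omega_a)$ in $L^2$. By Lemma~\ref{lem:ode}, its determinant is a real analytic function of the features, labels and learning rates. These range over the connected manifold $(S^{n-1})^m\times\R^m\times\R^{2t}$. A nonzero analytic function vanishes only on a null set, so it suffices to find one point where the determinant is nonzero.

Choose $\omega_1\perp v$, $y_1=1$, and $y_a=v\cdot\omega_a$ for $a\ge2$. Let $(\eta_W,\eta_b)=(1,0)$ in the first step, and let all later rates vanish. Whatever $\omega_2,\dots,\omega_m$ are, we get $\beta=0$ and $A=v\omega_1^\top$. In~\eqref{closed} this means
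\[
M_s=I+sv\omega_1^\top,\qquad Q_s=sI+\tfrac{s^2}2(v\omega_1^\top+\omega_1v^\top)+\tfrac{s^3}3\omega_1\omega_1^\top .
\]
The positive definite forms $q_s(\omega)=\omega^\top Q_s\omega$, for $s\in(0,1]$, are pairwise nonproportional, because $v^\top Q_s\omega_1/v^\top Q_sv=s/2$.

For an arbitrary state at time $s$, put $\xi=M_s^{-1}u(s)$. The differentiation behind~\eqref{closed} gives
\[
u(1)=\frac{M_1\xi}{\sqrt{s+\xi^\top(Q_1-Q_s)\xi}} .
\]
Let $w=M_1^\top v$. Differentiating $v\cdot u(1)$ in $\xi$ along $w$, at $\xi=\sqrt{s/q_s(\omega)}\,\omega$, gives
\[
\psi_s(\omega):=\sqrt s\,(M_sw)\cdot p(s;\omega)=\frac{\sqrt{q_s(\omega)}\;P_s(\omega)}{q_1(\omega)^{3/2}},
\]
where
\[
P_s(\omega)=|w|^2q_1(\omega)-(w\cdot\omega)\,w^\top(Q_1-Q_s)\omega .
\]
The quadratic form $P_s$ is nonzero, since it is positive on $w^\perp\setminus\{0\}$.

We claim that the functions $\psi_s$ are linearly independent. By homogeneity, a relation among finitely many of them gives $\sum_sc_sP_s\sqrt{q_s}=0$ on $\R^n$. Restrict it to a generic affine line. There the $P_s$ are nonzero polynomials, and the $q_s$ are pairwise nonproportional real quadratics with nonreal roots. So no two of the $q_s$ share a root. Analytic continuation around a root of $q_s$ changes the sign of one term only, and this forces $c_s=0$.

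Now take distinct times $r_1=1,r_2,\dots,r_m$ in $(0,1]$. We have $\psi_1(\omega_1)=|w|^2\ne0$. By linear independence, we can choose $\omega_2,\dots,\omega_m$ one at a time so that $\det(\psi_{r_i}(\omega_a))\ne0$. The functions $p(\cdot\,;\omega_a)$ are continuous on $(0,1]$, so they are then independent in $L^2$. Pulling the exceptional null set back by $\Phi$ and applying Fubini's theorem proves (b).

\subsection{Fine-tuning}

Let $F_L(\theta)=(f_{L,1}(\theta,x_a))_{a\le m}$. By Theorem~\ref{thm:ball} and Lemma~\ref{lem:ode}, there are $\rho_0>0$ and $L_0$ such that
\[
\|DF_L(\theta')DF_L(\theta)^*-\Theta_t\|\le\lambda_-/2
\]
for all $L\ge L_0$ and all $\theta,\theta'\in\cH_L$ within distance $\rho_0$ of $\theta_t^L$.

At a point $\theta$ of this ball with residual $r$, the step is $\Delta\theta=-DF_L(\theta)^*r/(\alpha\lambda_+)$. Its norm is at most $\sqrt{2/\lambda_+}\,|r|/\alpha$. If the step stays in the ball, the new residual is
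\[
\Bigl(I-\frac1{\lambda_+}\int_0^1DF_L(\theta+\tau\Delta\theta)\,DF_L(\theta)^*\,d\tau\Bigr)r,
\]
whose norm is at most $(1-\lambda_-/(2\lambda_+))|r|$. The initial residual is $-y'$, so the step lengths sum to at most $2\sqrt{2\lambda_+}\,|y'|/(\alpha\lambda_-)$. Take $\alpha_0=2\sqrt{2\lambda_+}/(\rho_0\lambda_-)$. By induction, the iterates never leave the ball, which proves (c). \qed

\end{document}
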